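# Learning Average-Reward Restless Multi-Action Bandits in an Optimal Number of Batches, Independent of the Number of Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study average-reward restless bandits with $N$ unknown arms, $S$ states, $A$ actions and activation budget $B$. Xiong, Wang and Li state a regret bound of $\tilde O(B\sqrt{NT}/(1-D))$ for a learner that replans in every episode. Here $D$ is an ergodicity coefficient of the joint system, and $1/(1-D)$ can be exponential in $N$. We assume only that each single arm has coupling time $\tau$. For $T$ above a polynomial threshold, we obtain regret $\tilde O(\sqrt{\tau BNS\min\{S,N\}\min\{A,\tau\}T})$ against the exact optimum with $O(\tau\log A+\log\log T)$ policy updates, whatever the number of arms and states. With a generative model, $\lceil\log_2\log_2T\rceil+2$ updates suffice. Lower bounds show that the first count has the optimal order and that the second has the optimal leading constant. When $B$ is at most a small fraction of $N$, the regret is optimal up to logarithms and the factor $\sqrt{\min\{S,N\}}$. The updates plan on the joint state space and do not run in polynomial time.

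## 1 Introduction

In a restless bandit [2], a decision maker shares a budget among $N$ Markov decision processes (MDPs), called arms, which evolve whether or not they are served. Xiong, Wang and Li [1] studied learning in the multi-action version, R2MAB. They proposed GM-R2MAB, which plans once from simulated samples, and UC-R2MAB, which replans in each episode. They state $\tilde O(\sqrt T)$ regret for both. Three issues remain after their work and its successors.

▷ First, *the benchmark*. The guarantees in [1, Remark 4] and [3] refer to an index policy. The recent polynomial-time method of [4] keeps an $O(1/\sqrt N)$ gap per arm in its bound, however many samples it takes. For fixed $N$, these guarantees allow linear regret against the optimum.

▷ Second, *the pre-factor*. The bounds in [1, 3] depend on the ergodicity coefficient of the whole system. Bounds for factored MDPs [5, 6] do compete with the optimum, but involve a diameter or a bias span of the joint MDP.

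▷ Third, *the number of updates*. In applications such as patient outreach, a new policy is costly to deploy. Replanning whenever a visit count doubles [7] allows order $NSA\log T$ updates. Doubly logarithmic counts are known for bandits [8, 9] and episodic MDPs [10, 11, 12]. The closest result [11] uses $O(H+\log\log K)$ batches for $K$ episodes of length $H$. It relies on free resets, and its regret is polynomial in the number of states, here $S^N$.

We address the three issues together. Our contributions are as follows.

- We introduce a restart rule driven by single-arm visit counts. Under it, the empirical model predicts the occupancy measure of *every* joint policy within a constant factor, up to a negligible error. This holds even if the policy mixes exponentially slowly (Section 3).
- We give two learners, GB-R2MAB with a generative model and OB-R2MAB without one. Their numbers of batches do not depend on $N$ or $S$. Their regret grows as $\sqrt{BN}$, and only logarithmically in $A$ once $A>\tau$ (Section 4).
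- We prove lower bounds on the regret and on both batch counts (Section 5).

## 2 Model Description and Problem Formulation

Time is discrete, as in the regret analysis of [1]. Each arm has state space $\mathcal S$ of size $S$ and actions $\{0,\dots,A-1\}$. Action $a$ costs $a$. A joint action $\mathbf a$ is feasible if $\sum_na_n\le B$, where $B$ is an integer. We may assume $1\le A-1\le B\le NA$.

Given the actions, the arms behave independently. Arm $n$ moves according to $P_n(\cdot|s,a)$ and yields a reward in $[0,1]$ with mean $r_n(s,a)$. As in [1], $r_n(s,0)=0$. All states and rewards are observed. Write $P$ for the product kernel and $r=\sum_nr_n\le\min\{B,N\}$.

**Assumption 1.** There is a known $\tau\ge1$ with the following property. For each arm there is a function $\delta_n:\mathcal S^2\to[0,\tau]$, zero on the diagonal, such that for all $s\ne s'$ and all $a$, some coupling $(Z,Z')$ of $P_n(\cdot|s,a)$ and $P_n(\cdot|s',a)$ satisfies $\mathbb E\,\delta_n(Z,Z')\le\delta_n(s,s')-1$.

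Give two copies of an arm the same actions, move them by these couplings, and keep them together once they meet. Since $1\le\delta_n\le\tau$ off the diagonal,

$$\Pr(\text{they differ after $t$ steps})\le\tau(1-1/\tau)^t,\qquad \mathbb E[\text{time spent apart}]\le\tau.\tag{1}$$

**Remark 1.** This is a variant of the synchronization assumption of [14]. It holds if $\|P_n(\cdot|s,a)-P_n(\cdot|s',a)\|_{TV}\le1-1/\tau$ for all $n,s,s',a$. Thus $\tau=1/(1-D)$ works when the joint ergodicity coefficient $D$ is taken over all feasible actions ([1] defines it along its index policy). The difference can be exponential. If two-state arms keep their state with probability $3/4$, then $\tau=2$, while $1-D\le(\sqrt3/2)^N$.

**Definition 1.** Let $g$ be the optimal average reward over all feasible policies. For a known horizon $T$, the regret is $\mathrm{Reg}(T)=Tg-\mathbb E\sum_{t\le T}r(\mathbf s_t,\mathbf a_t)$.

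**Definition 2.** An *$M$-batch learner* deploys at most $M$ controllers in succession, each chosen from the data of the earlier batches. A controller is a fixed randomized rule with a register of at most $T^2$ values. It chooses an action from the time, the current state and the register. After the transition it updates the register and may end the batch. It sees no rewards.

The register has $O(\log T)$ bits. Our learners use it for counters, timers and the current exploration target. A *generative model* returns a reward and a next state for a requested $(n,s,a)$. Each query takes one time step, during which all arms are passive.

## 3 A Restart-based Policy and Its Near-Optimality

We begin with the optimal control problem. Proofs for this section are in Appendix B.

**Lemma 1.** *There is a function $h$ with $g+h(\mathbf s)=\max_{\mathbf a}(r+Ph)(\mathbf s,\mathbf a)$ that changes by at most $\tau$ when one arm's state changes. Put $\Delta=g+h-r-Ph\in[0,2N\tau]$. For $\mathbf s'\sim P(\cdot|\mathbf s,\mathbf a)$, let $v_n(\mathbf s,\mathbf a)=\mathrm{Var}(\mathbb E[h(\mathbf s')\mid s'_n])$ and $v=\sum_nv_n$. Then some function $W$ with values in $[0,N\tau^2]$ satisfies*

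$$v\le PW-W+2\tau B+2\tau N\Delta.\tag{2}$$

Fix a deterministic policy $\pi^*$ along which $\Delta=0$, and let $\omega$ be a stationary law of its state-action process. For a measure $\mu$ we write $\mu f=\sum_y\mu(y)f(y)$. Set

$$\Gamma=\min\{S,N\},\qquad A_\tau=\sum_{a=0}^{A-1}\frac{\tau}{\tau+a}\le\min\{A,\,1+\tau\log A\},\qquad d=N(SA_\tau+1),$$

$$\iota=10\log T,\quad \ell=\lceil6\tau\log T\rceil,\quad H=5\ell,\quad \kappa_0=32H^2\iota,\quad\kappa=6HSA\kappa_0,$$

$$V=180\,\Gamma\tau B\iota,\qquad \epsilon_*=\sqrt{Vd/T}.$$

We write $a\preceq b$ if $a\le(NSA\tau\log T)^{O(1)}b$ with an absolute exponent. In the upper bounds we assume $T\ge(NSA\tau)^C$. The absolute constant $C$ is chosen so that each of the finitely many factors hidden by $\preceq$ is at most $T^{0.01}$. For smaller $T$, any policy has regret at most $(NSA\tau)^{C+1}$.

### 3.1 A Restart-based Policy

**Resets and data.** A *reset* consists of $\ell$ all-passive steps, of which only the final state is recorded. By (1), that state is within $T^{-5}$ in total variation of $\otimes_n\nu_n$, where $\nu_n$ is the passive stationary law of arm $n$. We treat it as an exact draw and account for the error in Appendix A.

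A *pair* is either $x=(n,s,a)$, with kernel $P_x$, mean reward $r_x$ and weight $\alpha_x=\tau/(\tau+a)$, or $x=(n,*)$, with $P_x=\nu_n$, $r_x=0$ and $\alpha_x=1$. Thus $\alpha_x\ge1/A$ and $\sum_x\alpha_x=d$. A *move* $y$ is either a feasible $(\mathbf s,\mathbf a)$ or the reset $*$. It plays one pair $x_n(y)$ on each arm, and $1_x(y)$ indicates that it plays $x$.

Let $\hat P_x,\hat r_x$ be the empirical estimates, and let $c(x)$ be the larger of $\iota$ and the number of samples of $x$. Define

$$w(y)=\sum_n\frac{\alpha_{x_n(y)}}{c(x_n(y))}.$$

A transition $(x,z)$ is *trusted* if it has been observed at least $\kappa_0$ times.

**Cycles.** A *restart rule* has a charge $K\in[T^{0.025},T^{0.15}]$ and a floor $\theta_0\in[1/T,T^{-0.4}]$. It freezes the trusted set and the current values $c_0,w_0$ of $c,w$, and sets

$$\theta(y)=\min\{1,\ \theta_0+\kappa w_0(y)\}.$$

A *cycle* of a stationary randomized policy $\pi$ makes the move $y_0=*$ and then follows $\pi$. After each move $y$, including $y_0$, the cycle ends if some arm made an untrusted transition. Otherwise it ends with probability $\theta(y)$.

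Let $y_\sigma$ be the last move. Define the occupancy measure by $\mu_\pi f=\mathbb E\sum_{t=0}^\sigma f(y_t)$, so that $\mu_\pi(*)=1$. Let $\hat\mu_\pi$ be its counterpart under the current $\hat P$, and put $\bar\mu_\pi=\hat\mu_\pi/\hat\mu_\pi1$. We set $\Delta(*)=K$, $\hat r(*)=-K$ and $v(*)=0$.

The measures $\bar\mu_\pi$ are exactly the probability vectors that satisfy, for all $\mathbf z$,

$$\sum_{\mathbf a}\bar\mu(\mathbf z,\mathbf a)=\sum_y\bar\mu(y)(1-\theta(y))\prod_n\hat P_{x_n(y)}(z_n)\,1\{(x_n(y),z_n)\text{ trusted}\}.\tag{3}$$

Indeed, take $\pi(\mathbf a|\mathbf s)\propto\bar\mu(\mathbf s,\mathbf a)$. Because $\theta>0$, equation (3) determines $\bar\mu$ from $\pi$ and $\bar\mu(*)$.

**The policy.** Let $\mathcal F$ list the functions $1_x$ and $\theta1_x$ for all $x$, each with weight $\alpha_f=\alpha_x$. The policy $\mathrm{Plan}(\epsilon)$ is obtained from the concave program

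$$\max_{\bar\mu\text{ satisfying (3)}}\ \ \bar\mu\hat r+\frac{\epsilon}{2d}\sum_{f\in\mathcal F}\alpha_f\log(\bar\mu f+T^{-2}).\tag{4}$$

### 3.2 Near-Optimality

Call the data *accurate* if they satisfy the Bernstein bounds (7)–(8) of Appendix A. Call a function $f\ge0$ *regular* if $f(*)\ge T^{-5}\max f$. Examples are $1$, $\Delta$, $w$, $v+3\tau B$, and $f+T^{-2}$ for $f\in\mathcal F$.

**Lemma 2.** *If the frozen and the current data are accurate, then $\frac13\mu_\pi f\le\hat\mu_\pi f\le3\mu_\pi f$ for every $\pi$ and every regular $f$.*

Let $F_n(z)$ be the largest expected sum of $1/c(x_t)$ over $H$ steps of arm $n$, started at $z$. As a dynamic programming value, it also bounds this sum when the actions depend on other arms. Call the data *explored* if

$$1/c(n,*)+\nu_nF_n\le T^{-0.39}\quad\text{for every }n.$$

This property persists when samples are added.

**Lemma 3.** *If the frozen data are accurate and explored, then $\omega w_0\preceq T^{-0.39}$. Moreover, some policy has an occupancy measure $\mu^\circ$ with*

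$$\mu^\circ\Delta\le2K,\qquad \rho:=1/\mu^\circ1\le4\theta_0+4\kappa\,\omega w_0.\tag{5}$$

This policy loses at most $2K\rho$ per move. Restarts are therefore cheap once the pairs used by $\pi^*$ have been sampled often.

**Remark 2.** Trusted transitions appear in [11], and log-barriers on occupancy measures in [12, 13], all for episodic problems. The comparison in [11] needs relative errors inversely proportional to the episode length. Our cycles can last longer than $\sqrt T$ steps, so Lemma 2 instead lets the restart probability cancel a high moment of the likelihood ratio. Lemma 3 follows a virtual system, an idea from [14]. The proof of (2) is modeled on the marginal contributions of the dynamic pivot mechanism [15].

## 4 Batched Reinforcement Learning Solutions

Both learners have three stages, an outline taken from [11]. Stage I makes the data explored. Stage II makes restarts rare along $\pi^*$. Stage III refines the policy on a square-root schedule, as in [8, 9].

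### 4.1 GB-R2MAB: Learning with a Generative Model

**Algorithm 1 (GB-R2MAB).**

- **Stage I.** In one batch, query every $(n,s,a)$ exactly $\lceil T^{0.45}\rceil$ times, and perform as many resets.
- **Stage II.** Freeze a restart rule with $K=T^{0.15}$ and $\theta_0=T^{-0.4}$. Compute $\pi=\mathrm{Plan}(VN/K)$. In one batch, run $J=\lceil T^{0.6}/\hat\mu_\pi1\rceil$ cycles of $\pi$.
- **Stage III.** Freeze a new rule with $K=T^{0.025}$ and $\theta_0=\epsilon_*/(16K)$. Put $L=\lceil\log_2\log_2T\rceil$, $\epsilon_1=VN/K$ and $\epsilon_{k+1}=\sqrt{\epsilon_k\epsilon_*}$. In batch $k=1,\dots,L$, update the estimates and compute $\pi=\mathrm{Plan}(\epsilon_k)$. If $k<L$, run $\lceil U_k/\hat\mu_\pi1\rceil$ cycles, where $U_k=10^5Vd/\epsilon_{k+1}^2$. If $k=L$, run cycles until the end.

The learner stops at time $T$ in whichever stage it has reached.

#### 4.1.1 Regret Analysis of GB-R2MAB

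**Theorem 1.** *Under Assumption 1, GB-R2MAB uses at most $\lceil\log_2\log_2T\rceil+2$ batches. From every initial state,*

$$\mathrm{Reg}(T)=O\Big(\sqrt{\tau BNS\,\Gamma A_\tau\,T\log T}\;\log\log T\Big)+(NSA\tau)^{O(1)}.\tag{6}$$

The proof is in Appendix C. The factor $\sqrt{\tau B}$ comes from (2). The effective number of actions $A_\tau$ appears because the budget limits how often expensive actions can be played.

### 4.2 OB-R2MAB: Online Learning

Without a generative model, the learner must find rare states itself. Put $m=\lceil\frac1{20}\log_AT\rceil$ and $R=\lceil H/m\rceil=O(\tau\log A)$.

A *probe of order $i$* draws an arm $n$ and a target state $z$ uniformly, and keeps the other arms passive. For $im$ steps it follows the single-arm policy that maximizes the $\hat P$-probability of being at $z$ afterwards, having used only trusted transitions. Dynamic programming gives one such policy for all starting states. The probe then plays $m$ uniformly random actions on arm $n$. It uses the estimates and the trusted set available at the start of its batch.

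**Algorithm 2 (OB-R2MAB).**

- **Stage I.** In batch $i=0,\dots,R-1$, perform $\lceil T^{0.45}\rceil$ resets, each followed by a probe of order $i$.
- **Stage II.** Choose the rule, $\pi$ and $J$ once, as in Algorithm 1. In batch $i=0,\dots,R-1$, run $J$ cycles of $\pi$, each followed immediately by a probe of order $i$.
- **Stage III.** Proceed as in Algorithm 1.

#### 4.2.1 Regret Analysis of OB-R2MAB

**Theorem 2.** *Under Assumption 1, OB-R2MAB satisfies (6) and uses at most $\lceil\log_2\log_2T\rceil+O(\tau\log A)$ batches.*

The proof is in Appendix D. Probes in Stage II start where cycles end. They therefore sample the pairs that $\pi^*$ would have played while the learner was restarting.

**Remark 3.** Theorem 3 of [1] states the pre-factor $B\sqrt N/(1-D)$, with one planning problem per episode. Up to logarithms, ours is at most $S\tau\sqrt{BN}$, and it holds against the exact optimum. The program (4) is solved only $L+1$ times.

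There is a computational price. Unlike the linear program of [1], (4) has size exponential in $N$. Exact planning for general restless bandits is PSPACE-hard [16]. Our improvement concerns regret and adaptivity, and not running time.

## 5 Lower Bounds

**Theorem 3.** *In each case below, the stated regret is incurred on some instance that satisfies Assumption 1.*

*(a) Let $S\ge2$, $\tau\ge4$, $T\ge\tau NSA$ and $N\ge C_0B$, for an absolute constant $C_0$. Every learner has regret $\Omega(\sqrt{\tau BNS\min\{A,\tau\}T})$, even with unlimited updates and a generative model.*

*(b) Let $N=A=2$ and $S=B=\tau=1$. Every $M$-batch learner has regret at least $T^{1/(2-2^{1-M})}/(43M^2)$, even with a generative model.*

*(c) Let $\tau\ge2$, $A\le T$ and $S\ge1+\frac18\tau\log T$. Without a generative model, every learner with $M\le\frac1{48}\tau\log A$ batches has regret at least $T^{3/4}-1$.*

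By (b), regret $\sqrt T\,\mathrm{polylog}\,T$ requires $(1-o(1))\log_2\log_2T$ batches. By (c), regret $\mathrm{poly}(N,S,A,\tau,\log T)\sqrt T$ also requires $\Omega(\tau\log A)$ online batches. The constructions adapt those of [7], [9] and [11], respectively.

**Remark 4.** GM-R2MAB is a two-batch learner. On the instances in (b), $D=0$ and the index policy of [1] is optimal. Its worst-case regret is therefore $\Omega(T^{2/3})$, so Theorem 2 of [1] cannot hold uniformly over instances. On the instances in (a), $1-D\ge\tau^{-N}$ for every $S$. Hence a bound against the optimum must contain a polynomial factor in $S$, which Theorem 3 of [1] lacks.

## 6 Conclusion

Restless multi-action bandits can be learned against the exact optimum with a number of policy updates that does not grow with the size of the system. In the worst case this number is $\Theta(\tau\log A+\log\log T)$ online, and $(1+o(1))\log_2\log_2T$ with a generative model. We have not closed the gap of $\sqrt{\min\{S,N\}}$ in the regret. The learners also need to know $\tau$, and the additive polynomial in (6) has a large degree.

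## A Concentration and Regret Decomposition

### A.1 Accurate Data

For a move $(\mathbf s,\mathbf a)$, let $h_n(z)=\mathbb E[h(\mathbf s')\mid s'_n=z]$. The data are *accurate* if, with $c=c(x)$, for all $x$ and $z$,

$$|\hat r_x-r_x|\le\sqrt{2r_x\iota/c}+\iota/c,\qquad|\hat P_x(z)-P_x(z)|\le\sqrt{2P_x(z)\iota/c}+\iota/c,\tag{7}$$

and for all $(\mathbf s,\mathbf a)$ and $n$, with $x=(n,s_n,a_n)$,

$$|(\hat P_x-P_x)h_n|\le\sqrt{2\Gamma\iota v_n/c}+\Gamma\tau\iota/c.\tag{8}$$

These bounds are trivial with fewer than $\iota$ samples. Otherwise, apply Bernstein's inequality to the i.i.d. sample stream of each pair, for each sample size up to $2T$. This gives (7). If $\Gamma=S$, then (8) follows from (7) by centering $h_n$ and applying Cauchy–Schwarz. If $\Gamma=N$, apply Bernstein's inequality at level $2e^{-N\iota}$ to each of the at most $T^N$ moves. Altogether, the data are accurate up to time $T$ with probability at least $1-T^{-6}$.

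Suppose the frozen and current data are accurate, and abbreviate $p=P_x(z)$ and $\hat p=\hat P_x(z)$. By (7), $|\hat p-p|\le p/2+2\iota/c$. Applied to the frozen data, this gives $c_0p\ge\kappa_0/2$ for trusted transitions and $c_0p\le3\kappa_0$ for untrusted ones. Applying (7) to the current data, where $c\ge c_0$, then gives

$$\text{trusted: }\ (\hat p-p)^2\le\frac{4p\iota}{c_0},\ \ \Big|\frac{\hat p}p-1\Big|\le\frac1{2H};\qquad\text{untrusted: }\ p,\hat p\le\frac{5\kappa_0}{c_0}.\tag{9}$$

In particular, move $y$ produces an untrusted transition with probability at most $\theta(y)$. It ends the cycle with probability at most $2\theta(y)$.

### A.2 Regret Decomposition

Telescoping $h$ gives $\mathrm{Reg}(T)\le N\tau+\mathbb E\sum_{t\le T}\Delta(\mathbf s_t,\mathbf a_t)$. Charge $2N\tau$ to each step of a reset, probe or query, and $\Delta$ to every other step. Call the total the *cost*. A reset and a probe together cost at most $K$. So a cycle of $\pi$, with its probe if any, has expected cost at most $\mu_\pi\Delta$.

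The cost does not depend on the states inside a reset. We may therefore couple the real process to one with exact resets, and the coupling fails with probability at most $T^{-4}$.

Below, each batch that starts by time $T$ is analyzed conditionally on its past, and may be run past $T$. We assume that its starting data are accurate and that the count bounds of Lemmas 6 and 8 held in earlier batches. The probability of a first failure of these conditions is at most $T^{-4}$. Since the cost up to time $T$ is at most $2N\tau T$, all failures together add at most $1$ to the regret.

## B Proofs in Section 3

### B.1 Proof of Lemma 1

Fix $\mathbf s_0$. Consider the functions $h$ with $h(\mathbf s_0)=0$ and $h(s,\mathbf s_{-n})-h(s',\mathbf s_{-n})\le\delta_n(s,s')$ for all arguments. They form a nonempty compact convex set.

The Bellman operator $\mathcal L$ preserves these inequalities. The same actions are feasible in both states, the rewards differ by at most $1$, and for $s\ne s'$ the coupling bounds the difference in $Ph$ by $\delta_n(s,s')-1$. By Brouwer's theorem, $h\mapsto\mathcal Lh-\mathcal Lh(\mathbf s_0)$ has a fixed point. It solves the optimality equation, whose constant is $g$.

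Define $G_n(\mathbf s)=h(\mathbf s)-\min_zh(z,\mathbf s_{-n})\in[0,\tau]$. The function $h-G_n$ does not depend on $s_n$ and is at most $h$. Apply the optimality inequality for $\mathbf a$ at the minimizing $z$, and drop the nonnegative reward of arm $n$:

$$g+(h-G_n)(\mathbf s)\ge(r-r_n)(\mathbf s,\mathbf a)+P(h-G_n)(\mathbf s,\mathbf a).$$

This says $G_n-PG_n\le r_n+\Delta$. By independence of the arms, $h_n$ differs from $\mathbb E[G_n(\mathbf s')\mid s'_n=\cdot]$ by a constant. Hence

$$v_n\le PG_n^2-(PG_n)^2\le PG_n^2-G_n^2+2\tau(r_n+\Delta).$$

Sum over $n$ and take $W=\sum_nG_n^2$. ∎

### B.2 Proof of Lemma 2

Let $(Q,Q')$ be $(P,\hat P)$ or $(\hat P,P)$. For trusted $(x,z)$, put $\xi_z=Q'_x(z)/Q_x(z)-1$. By (9), with sums over trusted $z$,

$$|\xi_z|\le1/H,\qquad Q_x(z)\xi_z^2\le8\iota/c_0(x),\qquad\sum_zQ_x(z)\xi_z\le5S\kappa_0/c_0(x).$$

The last sum is at most the $Q_x$-mass of the untrusted transitions. Since $(1+\xi)^H\le1+H\xi+H^2\xi^2$ for $|\xi|\le1/H$,

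$$\sum_zQ_x(z)(1+\xi_z)^H\le1+6HS\kappa_0/c_0(x)\le\exp(\kappa\alpha_x/c_0(x)).$$

Let $\Lambda_t$ be the likelihood ratio of $Q'$ to $Q$ for the transitions before move $t$. Multiply the last bound over the arms and use $(1-\theta)e^{\kappa w_0}\le1$. This shows that $1\{t\le\sigma\}\Lambda_t^H$ is a $Q$-supermartingale starting at $1$. Since $\Lambda\le2+2^{1-H}\Lambda^H$,

$$\mathbb E_{Q'}[f(y_t);t\le\sigma]\le2\,\mathbb E_Q[f(y_t);t\le\sigma]+2^{1-H}\max f.$$

Sum this over $t<T^2$. Later moves contribute at most $Te^{-T}\max f$, because $\theta\ge1/T$. The total additive error is at most $T^{-5}\max f\le f(*)$, which is at most $\mathbb E_Q\sum_{t\le\sigma}f(y_t)$. ∎

### B.3 Proof of Lemma 3

Let a virtual system follow $\pi^*$, with moves $y^*_t\sim\omega$. A real system runs successive cycles, and the virtual system advances one step per real move. Outside resets, the real system copies the virtual actions, and each real arm is coupled to its virtual copy as in (1). Call a real move *matched* if it equals the virtual move. After a matched move, the rest of that cycle is matched.

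The two systems form a finite Markov chain. A Cesàro limit gives a stationary version whose virtual marginal is $\omega$. The law of the real move satisfies (3) with $P$ in place of $\hat P$. It therefore equals $\rho\mu^\circ$, where $\mu^\circ$ is the occupancy measure of a stationary policy and $\rho$ is the probability of $*$.

By (1), a cycle has at most $N\tau$ unmatched moves in expectation, besides its reset. Matched moves have $\Delta=0$. Hence $\mu^\circ\Delta\le K+2N^2\tau^2\le2K$.

Use the explored property for moves $0,\dots,\ell$ of a cycle and (1) for later moves. Conditionally on the past at the start of the cycle,

$$\mathbb E\sum_{\text{unmatched }t\le\sigma}\theta(y_t)\le(\ell+1)\theta_0+\kappa NT^{-0.39}+N\tau^2e^{-\ell/\tau}\le\tfrac12T^{-1/3}.\tag{10}$$

By stationarity, $\rho$ is also the probability that a move ends its cycle. Separating matched from unmatched moves gives $\rho\le2\omega\theta+\rho T^{-1/3}$. Thus $\rho\le4\omega\theta$, which proves (5).

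Finally, run the same coupling from a reset without ever stopping. Move $\ell+1$ is matched except with probability $T^{-5}$. Hence $\omega w_0\le NT^{-0.39}+NT^{-5}$. ∎

## C Proof of Theorem 1

### C.1 Policy Evaluation

Call the estimates *$\epsilon$-precise* if every policy satisfies $|g-\bar\mu\hat r-\bar\mu\Delta|\le\frac34\bar\mu\Delta+\epsilon$.

**Lemma 4.** *With accurate data, every policy satisfies*

$$|g-\bar\mu\hat r-\bar\mu\Delta|\le\tfrac12\bar\mu\Delta+\sqrt{V\bar\mu w}.$$

*In particular, the estimates are always $(VN/K)$-precise.*

*Proof.* Put $e=\hat r-r+(\hat P-P)h$ and $e(*)=0$. The function $g-\hat r-\Delta$ equals $g$ at $*$ and $\hat Ph-h-e$ elsewhere. Telescoping over a cycle of the empirical model gives

$$|\hat\mu(g-\hat r-\Delta)|\le2N\tau+\hat\mu|e|.\tag{11}$$

Let $\zeta_n=\|\hat P_{x_n}-P_{x_n}\|_1$. Replacing the kernels one arm at a time gives

$$\Big|(\hat P-P)h-\sum_n(\hat P_{x_n}-P_{x_n})h_n\Big|\le N\tau\Big(\sum_n\zeta_n\Big)^2\preceq w,$$

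where the last step uses (7). Since $v_n\le\tau^2$, the budget constraint implies

$$\sum_n\frac{r_n+v_n}{\alpha_{x_n}}\le B+v+\frac B\tau(1+\tau^2)\le u:=v+3\tau B.$$

By (7), (8) and Cauchy–Schwarz, $|e|\le2\sqrt{\Gamma\iota uw}+bw$ for some $b\preceq1$.

Sum (2) over a true cycle and use $\mu\Delta\ge K\ge\tau$. This gives $\mu u\le5\tau B\,\mu1+3\tau N\,\mu\Delta$. By Lemma 2, $\hat\mu u\le45\tau B\,\hat\mu1+27\tau N\,\hat\mu\Delta$.

A cycle ends only once, so $\hat\mu\theta\le1$. Since $w\le w_0\le N\theta$, we have $\hat\mu w\le N$. Therefore

$$\hat\mu|e|\le\sqrt{V\,\hat\mu1\,\hat\mu w}+\sqrt{108\,\Gamma\iota\tau N^2\,\hat\mu\Delta}+bN.$$

As $\hat\mu\Delta\ge K\ge T^{0.025}$, the last two terms and the $2N\tau$ in (11) total at most $\frac12\hat\mu\Delta$. Dividing by $\hat\mu1$ proves the first claim.

For the second, $\bar\mu w\le N/\hat\mu1\le N\bar\mu\Delta/K$. Hence $\sqrt{V\bar\mu w}\le\frac14\bar\mu\Delta+VN/K$. ∎

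### C.2 The Cost and Coverage of One Batch

**Lemma 5.** *Suppose the estimates are $\epsilon$-precise and $\mu^\circ\Delta\le\epsilon\mu^\circ1$. Let $\pi=\mathrm{Plan}(\epsilon)$ and $J=\lceil U/\hat\mu_\pi1\rceil$, where $U\le10^5T$. Then $\bar\mu_\pi\Delta\le84\epsilon$, and $J$ cycles have expected cost at most $252\epsilon(U+1/\theta_0)$. Moreover, the occupancy measure $\mu'$ of every policy satisfies*

$$\sum_{f\in\mathcal F}\frac{\alpha_f\,\mu'f}{J\mu_\pi f+1}\le\frac{162d}U\Big(\mu'1+\frac{\mu'\Delta}\epsilon\Big).\tag{12}$$

*Proof.* Write $f^+=f+T^{-2}$. Since $\sum_f\alpha_f=2d$, first-order optimality in (4) gives

$$0\le\frac\epsilon{2d}\sum_f\alpha_f\frac{\bar\mu'f^+}{\bar\mu_\pi f^+}\le\epsilon+\bar\mu_\pi\hat r-\bar\mu'\hat r.\tag{13}$$

By Lemma 2, $\bar\mu^\circ\Delta\le9\epsilon$, so precision gives $g-\bar\mu^\circ\hat r\le19\epsilon$. By (13), $g-\bar\mu_\pi\hat r\le20\epsilon$. Precision now gives $\bar\mu_\pi\Delta\le84\epsilon$. The cost bound follows from Lemma 2 and $J\hat\mu_\pi1\le U+1/\theta_0$.

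Precision also bounds the right side of (13) by $3\epsilon+2\bar\mu'\Delta$. Hence

$$\sum_f\alpha_f\frac{\hat\mu'f^+}{\bar\mu_\pi f^+}\le6d\Big(\hat\mu'1+\frac{\hat\mu'\Delta}\epsilon\Big).$$

Because $J\mu_\pi1\le T^2$, Lemma 2 gives $U\bar\mu_\pi f^+\le3J\mu_\pi f^+\le3(J\mu_\pi f+1)$. Applying Lemma 2 also to the numerators and to the right side proves (12). ∎

**Lemma 6.** *In Lemma 5, let $w^+$ be the function $w$ at any time after the $J$ cycles. With probability at least $1-T^{-9}$, every policy satisfies*

$$\mu'w^+\le\frac{1134\,d}U\Big(\mu'1+\frac{\mu'\Delta}\epsilon\Big).$$

*Proof.* Let $Y$ count the plays of $x$ in one cycle. Each play ends the cycle with probability at least $p=\iota/c_0(x)$. Thus $\mathbb EY^2\le2\mathbb EY/p$, and so $\mathbb Ee^{-pY/2}\le e^{-p\mathbb EY/4}$.

By Markov's inequality, the $J$ cycles supply at least $\frac12J\mu_\pi1_x-2c_0(x)$ samples, except with probability $e^{-\iota}$. The new count $c^+(x)\ge c_0(x)$ then satisfies $J\mu_\pi1_x+1\le7c^+(x)$. Take a union bound over $x$ and apply (12). ∎

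### C.3 The Regret of Stage III

**Lemma 7.** *Suppose Stage III starts with explored data and $\omega w\preceq T^{-0.55}$. Then its expected cost is $O(L\sqrt{VdT})$.*

*Proof.* By Lemma 3,

$$\mu^\circ\Delta/\mu^\circ1\le\epsilon_*/2+8K\kappa\,\omega w_0\le\epsilon_*.$$

Also $1\ge\epsilon_1\ge\epsilon_2\ge\dots\ge\epsilon_*$.

We show by induction that batch $k$ starts with $\epsilon_k$-precise estimates. Lemma 4 gives the case $k=1$. After batch $k$, Lemmas 6 and 2 show that every policy satisfies, in the updated model,

$$V\bar\mu w\le\frac{9\cdot1134\,Vd}{U_k}\Big(1+\frac{\bar\mu\Delta}{\epsilon_k}\Big)\le\frac{\epsilon_{k+1}^2}9\Big(1+\frac{\bar\mu\Delta}{\epsilon_{k+1}}\Big).$$

The square root is at most $\epsilon_{k+1}/3+\bar\mu\Delta/6$, so Lemma 4 completes the induction.

By Lemma 5, batch $k<L$ has expected cost at most

$$252\,\epsilon_k(U_k+1/\theta_0)\le252\,(10^5Vd+16VN)/\epsilon_*=O(\sqrt{VdT}).$$

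In the last batch, $\epsilon_L/\epsilon_*\le T^{2^{-L}}\le2$, so $\mu_\pi\Delta=O(\epsilon_*)\mu_\pi1$. Run complete cycles until they contain at least $T$ moves. Their expected number of moves is at most $T+1/\theta_0\le2T$. Wald's identity bounds their expected cost by $O(\epsilon_*T)=O(\sqrt{VdT})$. ∎

### C.4 Total Regret

Stage I costs $\preceq T^{0.45}$. It makes every count at least $T^{0.45}$, so the data are explored.

In Stage II, Lemma 3 gives $\rho\preceq T^{-0.39}$. Hence $\mu^\circ\Delta/\mu^\circ1\le2K\rho\le VN/K$. By Lemma 4, Lemmas 5 and 6 apply with $\epsilon=VN/K$ and $U=T^{0.6}$. The expected cost is $\preceq T^{0.45}$, and $\rho\mu^\circ w^+\preceq T^{-0.6}$.

Regard $w^+$ as a fixed function and use the stationary chain of Appendix B.3:

$$\omega w^+\le\rho\mu^\circ w^++\mathbb E[w^+(y_0^*);\text{ move }0\text{ is unmatched}].\tag{14}$$

A move is unmatched with probability at most $\rho(1+N\tau)$, and $w^+\le NT^{-0.45}$. Thus $\omega w^+\preceq T^{-0.6}$, and Lemma 7 applies. The first two stages cost $O(\sqrt T)$, which proves (6). The number of batches is $L+2$. ∎

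## D Proof of Theorem 2

### D.1 Coverage by Probes

**Lemma 8.** *Suppose that batch $i=0,\dots,R-1$ contains $J$ probes of order $i$. Suppose their starting states are i.i.d., with the same marginals $\beta_n$ in all batches. Then, except with probability $T^{-8}$, the final counts satisfy $J\beta_nF_n\preceq T^{0.05}$ for every $n$.*

*Proof.* Let $\mathcal T_i$ be the trusted set before batch $i$, and $\mathcal T_R$ the final one. Let $p_i(x)$ be the probability that a probe of batch $i$ plays $x$. It makes the transition $(x,z)$ with probability at least $p_i(x)P_x(z)$.

A binomial variable of mean $\lambda$ is at least $\lambda/2-\iota$ except with probability $e^{-\iota}$. Outside the stated exceptional probability, we therefore have

$$Jp_i(x)\le4c(x),\qquad Jp_i(x)P_x(z)\le4\kappa_0\ \text{ for }(x,z)\notin\mathcal T_{i+1}.\tag{15}$$

Now regard the data as fixed. Run any policy on arm $n$ from $\beta_n$. Let $E_i$ be the event that its first $im$ transitions lie in $\mathcal T_i$. Let $q_i(x)$ be the expectation of $1_{E_i}$ times the number of plays of $x$ in the next $m$ steps.

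By (9), the true and empirical probabilities of a trusted path of length $im\le H$ differ by a factor of at most $e$. So the probability that $E_i$ holds and the arm is then at $z$ is at most $e^2$ times the probability that the probe aimed at $(n,z)$ is at $z$ after $im$ steps. From $z$, random play generates each $m$-step path with at least $A^{-m}$ times its probability under the policy. Hence

$$q_i(x)\le b\,p_i(x),\qquad b=e^2NSmA^m\preceq T^{0.05}.$$

The sets $\mathcal T_i$ increase, so (15) gives

$$\Pr(E_i\setminus E_{i+1})\le\sum_{(x,z)\notin\mathcal T_{i+1}}q_i(x)P_x(z)\le4S^2A\kappa_0b/J.$$

Since $E_0$ is certain, $\Pr(E_i^c)\preceq b/J$ for all $i\le R$. The policy's expected sum of $1/c$ over $H$ steps is at most

$$\sum_{i<R}\Big(\sum_x\frac{q_i(x)}{c(x)}+m\Pr(E_i^c)\Big)\preceq\frac bJ.\qquad∎$$

### D.2 Bounding the Unmatched Moves

Stage I costs $\preceq T^{0.45}$. Lemma 8 with $\beta_n=\nu_n$ gives $\nu_nF_n\preceq T^{-0.4}$, so the data are explored. As in Appendix C.4, Lemmas 5 and 6 apply in Stage II. Its $R$ batches cost $\preceq T^{0.45}$ in expectation, and the first term of (14) is $\preceq T^{-0.6}$.

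**Lemma 9.** *After Stage II, the second term of (14) is $\preceq T^{-0.55}$.*

*Proof.* Use the stationary chain of Appendix B.3, indexed by all integers. We distinguish two cases.

*Moves $-H,\dots,0$ are all unmatched.* By (1), each cycle contributes more than $\ell+1$ unmatched moves to this window with conditional probability at most $T^{-5}$. If none of the first four cycles meeting the window does so, then the window meets at least five cycles, because $H+1>4(\ell+1)$. The second, third and fourth then end at unmatched moves. By (10), each does so with conditional probability at most $T^{-1/3}$. This case contributes at most $N(T^{-1}+4T^{-5})$.

*The last matched move is $-j$, with $1\le j\le H$.* That move ended its cycle, and the real and virtual systems reached the same state. Let $\beta_n^\circ$ be the law of arm $n$'s state at the end of a cycle under $\mu^\circ$. Shifting time by $j$ and summing over $j$ bounds this contribution by

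$$\mathbb E\Big[\sum_{j=1}^Hw^+(y_j^*);\ \text{move $0$ is matched and ends its cycle}\Big]\le\rho\sum_n\beta_n^\circ F_n.\tag{16}$$

Let $\beta_n$ be the corresponding law for the policy $\pi$ of Stage II. Put $f_{x,z}=\theta1_x$ if $(x,z)$ is trusted by the restart rule, and $f_{x,z}=1_x$ otherwise. Condition on a move $y$ and on arm $n$'s transition $(x,z)$. The cycle ends with probability in $[\theta(y),2\theta(y)]$ in the first case, and with probability $1$ in the second. Summing over the pairs $x$ of arm $n$,

$$\beta_n^\circ(z)\le2\sum_xP_x(z)\,\mu^\circ f_{x,z},\qquad\beta_n(z)\ge\sum_xP_x(z)\,\mu_\pi f_{x,z}.$$

By (12), $\rho\mu^\circ f\preceq T^{-0.6}(J\mu_\pi f+1)$ for every $f\in\mathcal F$. Hence $\rho\beta_n^\circ(z)\preceq T^{-0.6}(J\beta_n(z)+1)$.

The probes of Stage II start from $\beta_n$, so Lemma 8 gives $J\beta_nF_n\preceq T^{0.05}$. Since also $F_n\le H$, the bound (16) is $\preceq T^{-0.55}$. ∎

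### D.3 Total Regret

By (14) and Lemma 9, Stage III starts with $\omega w\preceq T^{-0.55}$. Lemma 7 then gives (6). The number of batches is $2R+L$. ∎

## E Proof of Theorem 3

### E.1 Part (a)

**The instances.** Each arm has $S'=S-1$ states called gates, and one state $+$. Put $A'=\min\{A-1,\lceil B/6\rceil,\lfloor\tau/4\rfloor\}$. The *candidates* are the pairs $(n,i,a)$ with $i$ a gate and $A'/2<a\le A'$. Each gate has $A''=\lceil A'/2\rceil=\Omega(\min\{A,\tau\})$ candidates. Label each candidate *good* independently with probability $p=20B/(NA'')\le1/2$. Set $\epsilon=c_1\sqrt{\tau NS'A''/(BT)}\le1$, for a small absolute constant $c_1$.

In every step, an arm is refreshed to a uniform gate with probability $1/\tau$. At a gate, action $a\le A'$ moves it to $+$ with probability $a(1+\epsilon)/\tau$ if the pair is good, and $a/\tau$ otherwise. With the remaining probability the arm stays where it is. An active arm at $+$ earns $1$, and all other rewards are zero. The arms start at independent uniform gates. The refreshes ensure Assumption 1.

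Let $Y$ count the arms at $+$. In each step, the reward plus the expected increase of $\tau Y/2$ is at most $B/2$ plus $\epsilon/2$ times the budget spent on good pairs. Equality holds if the whole budget is spent, all actions are at most $A'$, and every arm at $+$ gets action $1$.

**The optimum.** Consider the policy that first gives action $1$ to all arms at $+$. It then plays good pairs, one per arm, until the next does not fit or none remains. It spends the remainder on action $1$ for other arms. This keeps $Y\le B$ and attains the equality above.

In a Cesàro-limit stationary law, flow balance gives $\mathbb EY\le2\mathbb E(B-Y)$. Hence $B-Y\ge B/6$ with probability at least $1/5$.

The gates chosen at the arms' latest refreshes are independent of the labels. So the number of arms whose latest gate has a good action is binomial, with mean at least $NpA''/2=10B$. It is at least $B$ with probability at least $9/10$.

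When both events hold, $B-Y\ge A'$ and at least $B-Y$ arms offer a good pair. The policy then spends at least $(B-Y)/3\ge B/18$ on good pairs. Averaging over the labels gives $\mathbb Eg\ge B/2+\epsilon B/360$.

**The learner.** Let $Z_x$ be the budget spent on candidate $x=(n,i,a)$. Let $Z'_x\ge Z_x$ also count $a$ for each query of $x$. Write $\mathbb E_1$ and $\mathbb E_0$ for expectations given that $x$ is good or not. Then $\sum_x\mathbb E_0Z_x'\le BT/(1-p)\le2BT$.

Between two moves from gate $i$ to $+$, the arm must be refreshed to $i$. From any time and state, the expected further spending on $x$ is therefore at most $\tau+T/S'\le2T/S'$. Hence $Z_x$ has second moment at most $8(T/S')^2$ under either law.

One sample of $x$ contributes at most $2a\epsilon^2/\tau$ to the Kullback–Leibler divergence. By the chain rule and convexity, $\mathrm{KL}(\Pr_0\|\Pr_1)\le2\epsilon^2\mathbb E_0Z_x'/\tau$. Cauchy–Schwarz and the bound of squared Hellinger distance by KL give

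$$\mathbb E_1Z_x-\mathbb E_0Z_x\le\sqrt{2(\mathbb E_0Z_x^2+\mathbb E_1Z_x^2)\,\mathrm{KL}}\le8\epsilon\frac T{S'}\sqrt{\mathbb E_0Z'_x/\tau}.$$

Sum over the $NS'A''$ candidates. The expected spending on good pairs is

$$p\sum_x\mathbb E_1Z_x\le(40B/N+230c_1)BT\le BT/360$$

for suitable $C_0$ and $c_1$. The learner thus earns at most $BT/2+\epsilon BT/720$ on average. Its average regret is at least $\epsilon BT/720$. ∎

### E.2 Part (b)

Put $b=T^{1/(2-2^{1-M})}$ and $u_k=b^{2-2^{1-k}}$. Then $u_0=1$, $u_M=T$ and $u_k=b\sqrt{u_{k-1}}$. Let $t_k$ be the end of batch $k$, with $t_0=0$ and $t_M=T$. On every run, some $k$ has $t_{k-1}<u_{k-1}$ and $t_k\ge u_k$. Also, one of the two arms is passive in at least half of the first $\lceil u_k\rceil$ steps.

Let $\Pr_0$ give both arms Bernoulli$(1/2)$ rewards. For some $k$ and some arm $i$, the event $E$ just described has $\Pr_0(E)\ge1/(2M)$. It is determined by the learner's private randomness and the rewards drawn before time $u_{k-1}$.

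Let $\Pr_1$ raise the mean of arm $i$ by $\epsilon=1/(4\sqrt{u_{k-1}})$. On those rewards,

$$\mathbb E_1\big[(d\Pr\nolimits_0/d\Pr\nolimits_1)^2\big]\le(1-4\epsilon^2)^{-u_{k-1}}\le4/3.$$

By Cauchy–Schwarz, $\Pr_1(E)\ge3/(16M^2)$. The regret is at least $\frac12\epsilon u_k\Pr_1(E)\ge b/(43M^2)$. ∎

### E.3 Part (c)

We may assume $M\le T$. Put $q=\lceil5\log_AT\rceil\le6\log_AT$, so that $Mq\le\frac18\tau\log T$. All arms but one stay in a single state and earn nothing.

The remaining arm has levels $0,\dots,Mq$ and starts at $0$. Unused states lead to $0$. Each level $j<Mq$ has an independent uniform secret action $a_j$, which moves the arm up one level with probability $1-1/\tau$. At the top, the arm stays with that probability and earns $1$ when active. In all other cases it falls to $0$. Assumption 1 holds, and $g\ge(1-1/\tau)^{Mq}\ge T^{-1/4}$.

Fix the random seeds of the learner and the environment, indexed by batch and time. For $k\ge1$, let $E_k$ be the event that level $kq$ is not reached in the first $k$ batches, and let $E_0$ be certain. The event $E_k$, and on it the next controller, are determined by $a_0,\dots,a_{kq-1}$.

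On $E_k\setminus E_{k+1}$, that controller climbs from level $kq$ to level $(k+1)q$ in $q$ consecutive steps. For each starting time and register value, its actions along such a climb are determined. They match the next $q$ secret actions with probability at most $A^{-q}$. A union bound gives

$$\Pr(E_k\setminus E_{k+1})\le T^3A^{-q}\le T^{-2}.$$

The top is therefore reached with probability at most $1/T$. The expected total reward is at most $1$, so some choice of secret actions has regret at least $T^{3/4}-1$. ∎
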